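\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Reg}{Reg}

\begin{document}

\begin{frontmatter}

\title{Asymptotic learning in a model for system uncertainty:\\
greedy Bayesian agents have finite local regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the model of Murray and Palladino, an agent minimizes a discounted cost averaged over a measure on the unknown dynamics. It never explores, but it observes the dynamics exactly within distance $\e$ of its state. We determine what this agent learns when the measure is updated by Bayes' rule and plans are revised on a time grid. The dynamics are Lipschitz with bounded trajectories in $\R^n$, $n\ge2$, and the cost is bounded and Lipschitz. For every prior and every discount rate, the regret against all trajectories within distance $\rho<\e$ of the agent's path, integrated over an infinite lifetime, is almost surely finite and has an exponential tail. Limit trajectories are strong local minimizers of the true problem. For $\rho>\e$ the regret can be infinite. If the discount rate exceeds the Lipschitz constant, the expected total for $\rho=\e/2$ is $O(\e^{1-n})$, uniformly in the prior, and no agent has a better worst-case order. Under the same condition on the discount rate, and for smooth bracket generating systems, the sensor can be replaced by probing of arbitrarily small total duration. The agent then observes only its own state, and it satisfies the Pontryagin principle of the true system up to a defect in $L^q(0,\infty)$ for a finite $q$.
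\end{abstract}

\end{frontmatter}

\section{Introduction}

Several successful methods in model-based reinforcement learning, such as PILCO \cite{PILCO}, keep a probability measure on the unknown dynamics and apply the control that is best on average. Murray and Palladino \cite{MP} made this into a continuous time control model, in which the agent learns the dynamics exactly near its current state. They proved the existence of optimal plans, a dynamic programming principle and a local Hamilton-Jacobi equation. These results concern the problem that the agent believes it is solving. They do not say how well the agent eventually controls the true system, and this question of asymptotic learning was left for future work. Later papers treat a fixed measure \cite{APS}, or show that the value function converges to the true one provided the measure concentrates on the true dynamics \cite{PPF}.

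An agent that does not explore has no reason to satisfy this proviso. It is classical in economics and in adaptive control that learning can stop at a wrong belief which the chosen actions never contradict \cite{Rothschild,BV,EK}. For greedy play in finite structured bandits, Slivkins, Xu and Zuo \cite{SXZ} characterize when this happens. On the positive side, Aghion, Bolton, Harris and Jullien \cite{ABHJ} show that an optimal experimenter who faces a smooth, static, noiseless payoff learns its local properties.

Quantitative guarantees usually come from deliberate exploration. Examples are optimism in deterministic episodic problems on metric spaces \cite{YNW} and posterior sampling \cite{ORV,XDV}. The closest result on local optimality that we know is due to Dong, Yang and Ma \cite{DYM}. Their algorithm is greedy for a model that is also trained to predict gradients and Hessians. In episodic problems it has regret against approximate local optima that is typically of order $T^{3/4}$ after $T$ episodes. Their bound is governed by the complexity of the model class, whereas ours is governed by the dimension of the state.

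This work answers the question of asymptotic learning for the Bayesian version of the model, on a single trajectory and without resets. Under the hypotheses (H1)--(H3) below, with discount rate $\lambda$, Lipschitz constant $L$ and sensing radius $\e$, we prove the following.
\begin{enumerate}
\item[(i)] For every prior, the greedy agent has finite lifetime regret against all trajectories within distance $\rho<\e$ of its path. If $\lambda>L$ and $\rho=\e/2$, the total is $O(\e^{1-n}+\log(1/\delta))$ with probability $1-\delta$. No controllability, excitation or identifiability is assumed. The same holds for any Bayes-optimal dual controller (Theorem \ref{thm:main}).
\item[(ii)] In the worst case no agent improves on the order $\e^{1-n}$ (Theorem \ref{thm:lower}). For the greedy agent, the exponential tail cannot be improved, and the result fails for every $\rho>\e$ (Proposition \ref{prop:examples}). If $\lambda>L$, posterior sampling attains the same order in expectation against all trajectories (Theorem \ref{thm:PS}).
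\item[(iii)] If $\lambda>L$ and the system is smooth and bracket generating, the local learning hypothesis can be dropped in exchange for probing of arbitrarily small total duration. The Pontryagin principle of the true system then holds up to a defect with a finite lifetime integral of some power (Theorem \ref{thm:PMP}).
\end{enumerate}

The difficulty in (i) is that the prior is arbitrary. A very thin layer of newly observed territory can change the agent's beliefs about distant regions completely, and this can happen any number of times. We therefore make no attempt to control the beliefs. An agent that stays in the known region cannot do \emph{better} than its own forecast, because the control that it ends up using was one of the plans that it evaluated correctly. On average it does no \emph{worse} than its forecast, because it replans. Hence forecast and outcome must agree, except shortly before the agent leaves the known region, and that can happen only a bounded number of times. The counting in this last step is familiar from \cite{KS,YNW}. Combining it with the two one-sided bounds, in place of optimism, appears to be new.

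\subsection{Learning Model and Assumptions}

The state $x\in\R^n$, $n\ge2$, starts at $x_0$ and obeys $\dot x=f(x,u)$, where $u$ lies in a compact set $U\subset\R^m$. The discount rate is any $\lambda>0$. Balls are closed. The following hypotheses are in force throughout.
\begin{itemize}
\item[(H1)] The true dynamics $f$ is random, and its law $\pi$ is a Borel probability measure on the set $X$ of all $g:\R^n\times U\to\R^n$ such that
\[
|g|\le C,\qquad |g(x,u)-g(x',u')|\le L\big(|x-x'|+|u-u'|\big).
\]
\item[(H2)] The known running cost $J:\R^n\times U\to[0,1]$ is continuous, and Lipschitz in $x$ with constant $L_J$.
\item[(H3)] For $\pi$-a.e.\ $f$, every trajectory from $x_0$ stays in $B(0,R)$.
\end{itemize}
The boundedness of $J$ and of the trajectories is additional to \cite{MP}. On the other hand, we assume $\lambda>L$ only where stated.

As in \cite{MP} we work with the set $\cR$ of relaxed controls. For $\nu\in\cR$, the symbols $g(y,\nu(s))$ and $J(y,\nu(s))$ denote averages with respect to $\nu(s)$. We set
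\[
\cE^g(y_0,\nu)=\int_0^\infty e^{-\lambda s}J(y^g(s),\nu(s))\,ds,\qquad
\dot y^g=g(y^g,\nu),\quad y^g(0)=y_0 .
\]

The agent makes decisions at the times $t_k=kh$, where $0<h\le1/\lambda$. Our upper bounds are uniform in $h$. We write $\sigma$ for the control that is actually applied, $x(\cdot)$ for the true trajectory, $x_k=x(t_k)$, and $\Gamma(t)=x([0,t])$. The agent's information is a filtration $(\cF_k)$ such that $x|_{[0,t_k]}$ and $\sigma|_{[0,t_{k+1}]}$ are $\cF_k$-measurable. Its belief $\pi_k$ is the conditional law of $f$ given $\cF_k$. This is the third of the updating rules proposed in \cite{MP}. The value function of \cite{MP} at the current state, and the cost that is actually incurred from time $t$ on, are
\begin{equation}\label{eq:V}
V_k=\min_{\nu\in\cR}\int_X\cE^g(x_k,\nu)\,\pi_k(dg),\qquad
Q(t)=\cE^f\big(x(t),\sigma(t+\cdot)\big).
\end{equation}
We write $Q_k=Q(t_k)$. The \emph{greedy agent} chooses any $\cF_k$-measurable minimizer in \eqref{eq:V} and follows it until $t_{k+1}$.

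The agent has a \emph{sensor of radius $\e$} if the readings $f(x(t)+v,u)$, for $t\le t_k$, $|v|\le\e$ and $u\in U$, are $\cF_k$-measurable. This gives the absolute local learning hypothesis of \cite{MP} at every point visited so far. In the examples and lower bounds the agent has no other information about $f$.

\begin{definition}
A control $\nu$ is \emph{$\rho$-local at time $t$} if its true trajectory $y$, started at $y(0)=x(t)$, satisfies $\dist(y(s),\Gamma(t+s))\le\rho$ for all $s\ge0$. The \emph{local regret} and its lifetime total are
\[
r_\rho(t)=Q(t)-\min\big\{\cE^f(x(t),\nu):\ \nu\text{ is $\rho$-local at }t\big\},\qquad
\Reg_\rho=\int_0^\infty r_\rho(t)\,dt .
\]
\end{definition}

The competitors are chosen in hindsight, with full knowledge of $f$. They include all trajectories in the $\rho$-tube around the agent's future trajectory, and all trajectories within $\rho$ of the set already visited. The agent's own control is $0$-local, so $r_\rho\ge0$. The choice $\rho=\infty$ gives the regret against the true optimal value. The integral defining $\Reg_\rho$ is not discounted.

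\subsection{Mathematical Preliminaries}

We give $X$ the topology of locally uniform convergence and $\cR$ the weak-* topology \cite{Warga}. Both spaces are compact and metrizable. Trajectories depend continuously on $(g,y_0,\nu)$, locally uniformly in time. Since $J$ is bounded, $\cE$ is continuous for every $\lambda>0$. Thus the minima above are attained, and $r_\rho(t)$ is upper semicontinuous in $(t,f,\sigma)$, hence measurable. A function that is measurable in a parameter and continuous on a compact metric space has a measurable minimizer \cite[Theorem 18.19]{AB}. The greedy agent is therefore well defined, by induction on $k$.

Let $y=y^f$ and $y^g$ have the same initial point and control, and suppose that $|g-f|(y(s),u)\le\phi(s)$ for all $s$ and $u$. Gr\"onwall's lemma gives
$|y^g(s)-y(s)|\le\int_0^se^{L(s-\tau)}\phi(\tau)\,d\tau$. If $\lambda>L$, Fubini's theorem yields
\begin{equation}\label{eq:G1}
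|\cE^g-\cE^f|\le\Lambda\int_0^\infty e^{-\lambda s}\phi(s)\,ds,\qquad \Lambda:=\frac{L_J}{\lambda-L}.
\end{equation}
For general $\lambda$, let $0<\alpha\le1$ and let $\phi$ be nondecreasing. Then $|y^g(s)-y(s)|\le e^{Ls}\phi(s)/L$, and the inequality $\min(1,z)\le z^\alpha$ yields
\begin{equation}\label{eq:G2}
|\cE^g-\cE^f|\le(L_J/L)^\alpha\int_0^\infty e^{-(\lambda-\alpha L)s}\phi(s)^\alpha\,ds .
\end{equation}

If the agent has a sensor, then each reading is almost surely reproduced by $\pi_k$-a.e.\ $g$. Apply this to a countable dense set of readings and use (H1). Almost surely, for every $k$ and $\pi_k$-a.e.\ $g$,
\begin{equation}\label{eq:sensor}
|g-f|(y,u)\le2L\big(\dist(y,\Gamma(t_k))-\e\big)^+\qquad\text{for all }y,u.
\end{equation}

Finally, a volume comparison shows that, for $0<r\le2R$, a subset of $B(0,R)$ whose points are more than $r$ apart has at most $(4R/r)^n$ elements. We write $z^\pm=\max(\pm z,0)$. The letters $K$ and $c$ denote positive constants that may change from line to line.

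\section{Properties of the greedy agent}

We use only one consequence of greediness: the agent never expects to do worse than its best open loop plan.

\begin{definition}
An agent is \emph{sound with slack $\eta$} if there are numbers $\eta_k\ge0$ with $h\sum_k\eta_k\le\eta$ such that $\E[Q_k\,|\,\cF_k]\le V_k+\eta_k$ almost surely for every $k$.
\end{definition}

The first statement below is the classical comparison between open loop feedback and open loop control \cite{Bertsekas}. The second concerns dual control \cite{Feldbaum}.

\begin{proposition}\label{prop:sound}
The greedy agent is sound with slack $0$. So is any agent that minimizes $\E Q(0)$ among all agents with the same means of observation and the same decision times.
\end{proposition}

\begin{proof}
Let $\nu_k$ be the greedy plan at $t_k$, and let $c_k=\int_0^he^{-\lambda s}J(x(t_k+s),\sigma(t_k+s))\,ds$. Then
\[
V_k=\E\big[c_k+e^{-\lambda h}\cE^f(x_{k+1},\nu_k(h+\cdot))\,\big|\,\cF_k\big]
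\ge\E\big[c_k+e^{-\lambda h}V_{k+1}\,\big|\,\cF_k\big],
\]
because $\nu_k(h+\cdot)$ is an $\cF_{k+1}$-measurable candidate in the problem defining $V_{k+1}$. Iterating, and using $0\le V_k\le1/\lambda$, we get $V_k\ge\E[Q_k|\cF_k]$.

Now suppose that an agent has $\E[Q_k|\cF_k]>V_k$ with positive probability. On this event, let it adopt a minimizer of \eqref{eq:V} at time $t_k$ and never revise it. This strictly lowers $\E Q(0)$, so the agent was not optimal.
\end{proof}

The next proposition says that the total amount by which a sound agent does worse than its forecast is controlled by the total amount by which it does better. It holds for any filtration. The elementary inequality behind the supermartingale is standard in online prediction \cite{CMS}.

\begin{proposition}\label{prop:cal}
For an agent that is sound with slack $\eta$, there is a random variable $Y\ge0$ with $\E e^Y\le2$ such that, almost surely, for all $N$,
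\[
h\sum_{k<N}(Q_k-V_k)^+\le3h\sum_{k<N}(Q_k-V_k)^-+4\eta+\frac{100}{\lambda^2}(1+Y).
\]
\end{proposition}

\begin{proof}
Put $D_k=Q_k-\E[Q_k|\cF_k]$. Soundness gives
\[
(Q_k-V_k)^+\le D_k^++\eta_k,\qquad D_k^-\le(Q_k-V_k)^-+\eta_k .
\]
It therefore suffices to prove that $h\sum_{k<N}(D_k^+-3D_k^-)\le100\lambda^{-2}(1+Y)$.

Let $M=\lceil1/(\lambda h)\rceil$ and $b=e^{-\lambda Mh}$, so that $Mh\le2/\lambda$ and $b\le1/2$. Fix $i\in\{0,\dots,M-1\}$, and put $z_j=\lambda D_{i+jM}\in[-1,1]$ and $\xi_j=z_j-bz_{j+1}$. The variable $Q_k-bQ_{k+M}$ is the cost paid on $[t_k,t_{k+M}]$, so it is $\cF_{k+M}$-measurable. Hence, with $k=i+jM$,
\[
\xi_j=\lambda\big(\E[Q_k|\cF_{k+M}]-\E[Q_k|\cF_k]\big).
\]
Thus the $\xi_j$ are martingale differences with $|\xi_j|\le1$.

Let $\theta=(1-b)/(2+2b)\in[1/6,1/2]$. Since $e^{v-v^2}\le1+v$ for $|v|\le1/2$, the process
\[
S_l=\exp\Big(\theta\sum_{j<l}\xi_j-\theta^2\sum_{j<l}\xi_j^2\Big)
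\]
is a positive supermartingale with $S_0=1$. The maximal inequality gives $\Prob(\sup_lS_l>v)\le1/v$. Consequently $Y_i=\frac12\log\sup_lS_l$ satisfies $Y_i\ge0$ and $\E e^{Y_i}\le2$. Moreover,
\[
\sum_{j<l}\xi_j\ge(1-b)\sum_{j<l}z_j-1,\qquad
\sum_{j<l}\xi_j^2\le\sum_{j<l}|\xi_j|\le(1+b)\sum_{j<l}|z_j|+\frac12 .
\]
By the choice of $\theta$, these imply
\[
12Y_i\ge\frac{\log S_l}{\theta}\ge\frac{1-b}{2}\sum_{j<l}(z_j^+-3z_j^-)-\frac54 .
\]
So $\sum_{j<l}(z_j^+-3z_j^-)\le48Y_i+5$ for every $l$. Sum over $i$, multiply by $h/\lambda$, and set $Y=M^{-1}\sum_iY_i$. This gives the upper bound $\lambda^{-2}(96Y+10)$, and $\E e^Y\le2$ by convexity.
\end{proof}

Next we count the excursions into new territory. Define
\[
d_k(s)=\max_{0\le\tau\le s}\dist\big(x(t_k+\tau),\Gamma(t_k)\big).
\]

\begin{proposition}\label{prop:pack}
Let $\mu>0$, and let $\varphi$ be nondecreasing and absolutely continuous on $[0,2R]$, with $\varphi(0)=0$. For every agent,
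\[
h\sum_{k\ge0}\int_0^\infty e^{-\mu s}\varphi(d_k(s))\,ds
\le\Big(\frac1{\mu^2}+\frac1{\mu\lambda}\Big)(4R)^n\int_0^{2R}\frac{\varphi'(r)}{r^n}\,dr .
\]
\end{proposition}

\begin{proof}
Fix $s>0$ and $0<r\le2R$, and consider the indices $k$ in one residue class modulo $\lceil s/h\rceil$. For each such $k$ with $d_k(s)>r$, choose a point of $x([t_k,t_k+s])$ at distance more than $r$ from $\Gamma(t_k)$. The points chosen for earlier indices lie in $\Gamma(t_k)$, so the chosen points are more than $r$ apart. Adding over the residue classes,
\[
h\,\#\{k:d_k(s)>r\}\le(s+h)(4R/r)^n .
\]
Multiply by $e^{-\mu s}\varphi'(r)$ and integrate in $r$ and $s$, using $d_k\le2R$ and $h\le1/\lambda$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Assume (H1)--(H3), and fix $\alpha\in(0,1]$ with $\alpha L<\lambda$. There is a constant $K=K(n,R,L,L_J,\lambda,\alpha)$ with the following property. For every agent that has a sensor of radius $\e\le1$ and is sound with slack $\eta$, almost surely, for all $0\le\rho<\e$,
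\begin{equation}\label{eq:main}
\Reg_\rho+h\sum_{k\ge0}|Q_k-V_k|\le K\big((\e-\rho)^{\alpha-n}+\eta+Y\big),
\end{equation}
where $Y\ge0$ and $\E e^Y\le2$. In particular, this holds with $\eta=0$ for the greedy agent, and with $\alpha=1$ when $\lambda>L$.
\end{theorem}

\begin{proof}
For $a>0$ put
\[
e_k(a)=(2L_J)^\alpha\int_0^\infty e^{-(\lambda-\alpha L)s}\big((d_k(s)-a)^+\big)^\alpha\,ds .
\]
Apply Proposition \ref{prop:pack} with $\varphi(r)=((r-a)^+)^\alpha$. Since $n\ge2$,
\[
\int_a^\infty\frac{\alpha(r-a)^{\alpha-1}}{r^n}\,dr
=a^{\alpha-n}\int_0^\infty\frac{\alpha v^{\alpha-1}}{(1+v)^n}\,dv\le2a^{\alpha-n}.
\]
Therefore
\begin{equation}\label{eq:esum}
h\sum_ke_k(a)\le Ka^{\alpha-n}.
\end{equation}

Fix an outcome for which \eqref{eq:sensor} holds, and let $\nu$ be $\rho$-local at $t_k$, with true trajectory $y$. Every point of $\Gamma(t_k+s)$ is within $d_k(s)$ of $\Gamma(t_k)$. Hence $\dist(y(s),\Gamma(t_k))\le\rho+d_k(s)$. By \eqref{eq:sensor} and \eqref{eq:G2},
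\begin{equation}\label{eq:hind}
V_k\le\int_X\cE^g(x_k,\nu)\,\pi_k(dg)\le\cE^f(x_k,\nu)+e_k(\e-\rho).
\end{equation}
For the fixed outcome this is a deterministic inequality, valid for all such $\nu$ at once. It is thus legitimate to choose $\nu$ in hindsight.

First choose $\nu=\sigma(t_k+\cdot)$, which is $0$-local. This gives $(Q_k-V_k)^-\le e_k(\e)$. By \eqref{eq:esum} and Proposition \ref{prop:cal},
\[
h\sum_k|Q_k-V_k|\le K(\e^{\alpha-n}+\eta+Y).
\]
Then choose the best $\rho$-local control. This gives $r_\rho(t_k)\le(Q_k-V_k)^++e_k(\e-\rho)$, so $h\sum_kr_\rho(t_k)$ obeys the bound in \eqref{eq:main}.

Finally, let $t\in[t_k,t_{k+1}]$. Following $\sigma$ on $[t_k,t]$, and then a control that is $\rho$-local at $t$, produces a control that is $\rho$-local at $t_k$. Hence $e^{-\lambda(t-t_k)}r_\rho(t)\le r_\rho(t_k)$. Since $\lambda h\le1$, we obtain $\Reg_\rho\le3h\sum_kr_\rho(t_k)$.
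\end{proof}

The constant does not depend on the prior, on $h$, on the speed bound $C$ or on the control set. The first corollary shows that the result also tolerates a very inaccurate prior.

\begin{corollary}\label{cor:prior}
In Theorem \ref{thm:main}, one can replace $Y$ by $\log(2/\delta)$ with probability at least $1-\delta$. Suppose further that the agent's information and control are functions of $f$ alone. Then:
\begin{itemize}
\item[i)] for every atom $f_0$ of $\pi$, the bound holds for $f=f_0$ with $\log(2/\pi(\{f_0\}))$ in place of $Y$;
\item[ii)] if $f$ is actually drawn from $\pi'\ll\pi$, the bound holds in expectation with $\log2+\mathrm{KL}(\pi'\,\|\,\pi)$ in place of $Y$.
\end{itemize}
\end{corollary}

\begin{proof}
The first claim is Markov's inequality. Under the further assumption, $Y$ is a function of $f$, and $\int Y\,d\pi'\le\mathrm{KL}(\pi'\|\pi)+\log\int e^Yd\pi$ by Jensen's inequality. This proves ii), and i) is the case $\pi'=\delta_{f_0}$.
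\end{proof}

The second corollary identifies the limit of the learning process. Let $O$ be the open set of points at distance less than $\e$ from $x([0,\infty))$.

\begin{corollary}\label{cor:limit}
In the setting of Theorem \ref{thm:main}, the following holds almost surely. Let $(\bar x,\bar\sigma)$ be the limit of any convergent subsequence of $(x_k,\sigma(t_k+\cdot))$. Then the open $\e$-tube around the true trajectory of $(\bar x,\bar\sigma)$ lies in $O$, and $\bar\sigma$ minimizes the true cost $\cE^f(\bar x,\cdot)$ among all controls whose trajectory stays in $O$. In particular it is a strong local minimizer. Along the subsequence, $V_k$ converges to this minimal cost.
\end{corollary}

\begin{proof}
The limit trajectory lies in the closure of $x([0,\infty))$, which gives the claim about the tube. By \eqref{eq:main}, $Q_k-V_k\to0$. Hence $V_k\to\cE^f(\bar x,\bar\sigma)$ along the subsequence.

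Let the true trajectory of $(\bar x,\nu)$ stay in $O$, and fix $T$. By compactness, for large $k$ in the subsequence, the true trajectory of $(x_k,\nu)$ stays within $\e$ of $\Gamma(t_k)$ on $[0,T]$. By \eqref{eq:sensor}, $\pi_k$-a.e.\ $g$ produces the same trajectory on $[0,T]$. So $V_k\le\cE^f(x_k,\nu)+e^{-\lambda T}/\lambda$. Let $k\to\infty$ and then $T\to\infty$.
\end{proof}

\textbf{Remark:} Theorem \ref{thm:main} is stable under bounded measurement errors. If every reading is wrong by at most $\delta_0\le1$, then \eqref{eq:sensor} holds with $2\delta_0$ added to its right side. This adds at most $K\delta_0^\alpha$ to each $e_k$. Since Proposition \ref{prop:cal} holds for all $N$, the same proof gives, for all $T$,
\[
\int_0^Tr_\rho(t)\,dt\le K\big((\e-\rho)^{\alpha-n}+\delta_0^\alpha T+\eta+Y\big).
\]

\section{Lower bounds and the role of exploration}

We now compare the greedy agent with all others. By a \emph{sensing agent} we mean one whose control between two decision times is a measurable function of the past sensor readings and of a random seed independent of $f$. The decision times tend to infinity and may depend on the seed. No soundness is assumed.

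The lower bound uses a long thin strip that fills a bounded region. The agent is carried slowly along the strip, and its best control always depends on a part of the strip that it cannot yet see.

\begin{theorem}\label{thm:lower}
Let $n\ge2$, $U=[-1,1]$ and $R=1$, and let $L,C,L_J,\lambda$ be positive. There is $c>0$ such that, for every small $\e$, there are a cost $J$, a point $x_0$ and a finitely supported prior satisfying (H1)--(H3) for which every sensing agent with sensor radius $\e$ has
\[
\E\Reg_{\e/2}=\E\Reg_\infty\ge c\,\e^{1-n}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the strip.} We claim that there is $A=A(n)\ge1$ with the following property. For small $\e$ there are an integer $\ell\ge\e^{-n}/A$ and a smooth map $\Psi$ from $S=[0,\ell]\times[-1,1]$ into $B(0,1)$ such that
\begin{equation}\label{eq:strip}
|D\Psi|,\ |D^2\Psi|\le A\e,\qquad|\Psi(p)-\Psi(p')|\ge2\e\min(|p-p'|,1).
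\end{equation}
The torus $\mathbb T^{n-1}$ embeds as a hypersurface of $\R^n$. So we can fix a smooth, and hence bi-Lipschitz, embedding $\Theta$ of $\mathbb T^{n-1}\times[-1,2]$ into $B(0,1)$. For an integer $N\ge2$ let $\ell=N^n$ and
\[
\psi(y,z)=\Big(\frac yN,\frac y{N^2},\dots,\frac y{N^{n-1}},\ \frac y{N^n}+\frac z{8N}\Big),
\]
with the first $n-1$ coordinates taken modulo $1$.

Let $p-p'=(\Delta y,\Delta z)$, and suppose that $\psi(p)$ and $\psi(p')$ are at distance $\delta/N$ in the maximum metric, with $\delta<1/8$. The first coordinate gives $\Delta y=Nj+\theta$ with $j\in\mathbb Z$ and $|\theta|\le\delta$. If $\Delta y=N^{i-1}j+\theta$ and $2\le i\le n-1$, the $i$-th coordinate shows that $j/N$ is within $2\delta/N$ of an integer, so $N$ divides $j$. By induction $\Delta y=N^{n-1}j+\theta$ for some integer $j$. The last coordinate gives $|j+\theta N^{1-n}+\Delta z/8|\le\delta$. This forces $j=0$, and then $|p-p'|\le17\delta$.

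Thus the distance between $\psi(p)$ and $\psi(p')$ is always at least $\min(|p-p'|,1)/(17N)$. The claim follows with $\Psi=\Theta\circ\psi$ and $N=\lfloor c(n)/\e\rfloor$, for a small constant $c(n)$.

\emph{Step 2: the control problem.} Let $\chi$ be the tent function of height $1$ supported on $[0,1]$, and let $\omega_0,\dots,\omega_{\ell-1}$ be independent fair bits. Put $a=1/(4A)$ and $b(y)=1+\sum_j\omega_j\chi(y-j)\in[1,2]$. On $S$ consider
\[
\dot y=\kappa\min(1,\ell-y),\qquad\dot z=\kappa\big(au-b(y)z\big),\qquad
J=\kappa\e\big(1+z+u^2/2\big),
\]
starting from $(0,0)$. Here $\kappa>0$ is small and independent of $\e$.

The vector field has the form $F_0+uF_1+\sum_j\omega_jG_j$, where $G_j$ vanishes outside $S_j=[j,j+1]\times[-1,1]$. Push each of these fields forward by $\Psi$. By \eqref{eq:strip}, the images are bounded by $K\kappa\e$ and are $K\kappa$-Lipschitz on $\Psi(S)$, with $K=K(n)$. Extend them componentwise to $\R^n$, keeping bounds of the same form. Multiply the extension of $G_j$ by $(1-2\dist(\cdot,\Psi(S_j))/\e)^+$. This changes neither its values on $\Psi(S)$ nor the form of the bounds. The resulting fields have disjoint supports when their indices differ by $2$ or more. So the sum satisfies (H1) if $\kappa$ is small.

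The function $z\circ\Psi^{-1}$ is $(1/\e)$-Lipschitz, and we extend it with values in $[-1,1]$. This gives (H2) for small $\kappa$. Trajectories from $x_0=\Psi(0,0)$ stay in $\Psi(S)$, so (H3) holds.

The motion $y(t)$ does not depend on the control or on $\omega$, and $|z|\le a$ at all times. Two trajectories therefore stay within $2aA\e=\e/2$ of each other. Every control is thus $\e/2$-local, and $r_{\e/2}=r_\infty$.

\emph{Step 3: the regret.} Define
\[
P(s)=\int_s^\infty\exp\Big(-\int_s^{s'}\big(\lambda+\kappa b(y(\tau))\big)d\tau\Big)ds'\le\frac1\kappa .
\]
Solve the linear equation for $z$ and use Fubini's theorem. Up to a term that does not depend on the control, the cost from time $t$ is the discounted integral of $\kappa\e(\kappa aP(s)u+u^2/2)$. This is minimized by $u=-\kappa aP(s)\in U$. With $\bar\sigma(s)$ the mean of $\sigma(s)$, it follows that
\begin{equation}\label{eq:LQ}
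\Reg_\infty\ge\frac{\kappa\e}{2\lambda}\int_0^\infty(1-e^{-\lambda s})\big(\bar\sigma(s)+\kappa aP(s)\big)^2ds .
\end{equation}

Let $s\le(\ell-4)/\kappa$, so that $y(s)=\kappa s$, and put $j=\lceil\kappa s\rceil+1$. By \eqref{eq:strip}, the support of the extended field $G_j$ is at distance at least $3\e/2$ from $\Gamma(s)$. By induction over the decision times, changing $\omega_j$ affects neither the readings nor the control up to time $s$.

It does affect $P(s)$. Changing $\omega_j$ from $0$ to $1$ does not increase the integrand of $P(s)$, and multiplies it by $e^{-1/2}$ for $s'\ge s+3/\kappa$. So $P(s)$ decreases by at least
\[
c_1=(1-e^{-1/2})\int_{3/\kappa}^\infty e^{-(\lambda+2\kappa)\tau}d\tau>0 .
\]
Averaging over $\omega_j$ gives $\E(\bar\sigma(s)+\kappa aP(s))^2\ge(\kappa ac_1)^2/4$. Inserting this in \eqref{eq:LQ} for $1/\lambda\le s\le(\ell-4)/\kappa$, we find $\E\Reg_\infty\ge c\,\e\ell\ge c\,\e^{1-n}$.
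\end{proof}

For $\lambda>L$, the greedy agent therefore has the best possible worst-case order of local regret. We next show that the radius and the tail in Theorem \ref{thm:main} cannot be improved for this agent.

\begin{proposition}\label{prop:examples}
Let $n=2$, $U=[0,1]$, $0<\e\le1$, $\lambda>0$ and $0<h\le1/\lambda$. In each case below there are data satisfying (H1)--(H3) with $L<\lambda$ for which the greedy agent behaves as stated.
\begin{itemize}
\item[i)] Given $\rho>\e$: with positive probability, $r_\rho(t)$ is a positive constant.
\item[ii)] Given $0<\rho<\e$: for some $c>0$, $\Prob(\Reg_\rho\ge v)\ge ce^{-v/c}$ for all $v\ge0$.
\end{itemize}
\end{proposition}

\begin{proof}
Take $0<z_0<z_2$ and $z_1=(z_0+z_2)/2$. Starting from $(y,z)=(-\e/2,0)$, consider
\[
\dot y=-\kappa y,\qquad\dot z=\kappa\big(z_2u-z-\omega(z-z_0)^+\big),\qquad
J=\tfrac12+au-\kappa(z-z_1)^+ .
\]
The unknown is $\omega\in\{0,1\}$. The data are truncated outside a large square, and $\kappa,a>0$ are small. There is a reward beyond $z_1$, which cannot be reached if $\omega=1$.

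Suppose that the current $z$ lies in $[0,z_0]$ and that the agent gives probability $p$ to $\omega=0$. It then minimizes
\[
\int_0^\infty e^{-\lambda s}\big(a\bar\nu(s)-p\kappa(z(s)-z_1)^+\big)ds,
\]
where $\bar\nu$ is the mean control and $z(s)$ is the trajectory for $\omega=0$. If $a=0$ and $p>0$, the unique minimizer is $u\equiv1$. By compactness we can fix $a>0$ so small that two things hold. First, for $p=1/2$ and any initial $z\in[0,z_0]$, every minimizer has $\int_0^h\bar\nu\ge h/2$. Second, for $\omega=0$ and initial $z=0$, the control $u\equiv1$ costs less than $u\equiv0$.

On the other hand, $(z(s)-z_1)^+\le\kappa z_2\int_0^se^{-\kappa(s-\tau)}\bar\nu(\tau)d\tau$. The discounted reward is thus at most $p\kappa z_2\int e^{-\lambda s}\bar\nu$. Fix $q\in(0,1/2)$ with $q\kappa z_2<a$. For $p\le q$, the unique minimizer is then $u\equiv0$.

To prove i), take $z_0=\e$, $z_2=\rho$ and $\Prob(\omega=0)=q$. The agent stays at $z=0$ and learns nothing about $\omega$. When $\omega=0$, the control $u\equiv1$ is $\rho$-local and is better by a fixed amount.

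To prove ii), take $z_0=2\e$ and $z_2=3\e$. Choose $\kappa$ with $\kappa z_2h\le\rho/4$, and an integer $M$ with $e^{-\kappa Mh}\le1/2$. Let $(p_k)$ be the following martingale, with $p_0=1/2$. From $1/2$ it moves to $1$ or to $q$. It stays at $q$ for $M$ steps and then moves to $1/2$ or to $0$. The values $0$ and $1$ are absorbing. Set $\omega=1-\lim p_k$.

Add to $\dot y$ the term $\sum_{k\ge1}p_k\chi_k(y)$, where $\chi_k$ is the tent function of slope $\kappa$ supported on $[y(t_{k-1})+\e,\,y(t_k)+\e]$. These intervals lie in $(0,\e)$ while $y(t)<0$, so no trajectory is affected. As long as $z$ has stayed below $\e$, the information at time $t_k$ is exactly $p_0,\dots,p_k$. The agent then gives probability $p_k$ to $\omega=0$.

With probability at least $q^{j}(1-2q)/2$, the martingale returns to $1/2$ exactly $j$ times and is then absorbed at $0$. On this event $z\le\rho/2$ at all times, because $z$ grows by at most $\rho/4$ in each step with $p_k=1/2$ and is at least halved in the next $M$ steps. So $u\equiv0$ is always $\rho$-local, and the agent never earns a reward. Consequently
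\[
\Reg_\rho\ge\frac a\lambda\int_0^\infty(1-e^{-\lambda s})\bar\sigma(s)\,ds\ge\frac{ah}{2\lambda}(1-e^{-\lambda h})\,j ,
\]
which proves ii).
\end{proof}

\textbf{Remark:} The example also shows that local learning alone is not enough. Omit the tents, let $\omega=1$, and let a non-Bayesian agent alternate forever between one step with $p=1/2$ and $M$ steps with $p=q$. Its beliefs are exact within distance $\e$ of its whole path, yet its local regret grows linearly.

\medskip
It remains to see what exploration adds. Consider an agent whose decision times $0=T_0<T_1<\cdots$ are given by an independent Poisson clock of rate $\lambda$. At $T_k$ it draws $g_k$ from its current belief, and it follows a minimizer $\nu_k$ of $\cE^{g_k}(x(T_k),\cdot)$ until $T_{k+1}$. This is a continuous time form of the algorithm of Xu, Dong and Van Roy \cite{XDV}. The first half of the next proof follows their argument and that of \cite{ORV}.

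\begin{theorem}\label{thm:PS}
Assume (H1)--(H3) and $\lambda>L$. For every prior, this agent, with a sensor of radius $\e$, satisfies
\[
\E\Reg_\infty\le\frac{2L\Lambda(4R)^n}{(n-1)\lambda^2}\,\e^{1-n}.
\]
\end{theorem}

\begin{proof}
The function $W^g(y)=\min_\nu\cE^g(y,\nu)$ is Lipschitz in $y$, since $\lambda>L$. By the dynamic programming principle,
\[
a(t):=J(x(t),\sigma(t))-\lambda W^f(x(t))+\frac d{dt}W^f(x(t))\ge0\quad\text{a.e.}
\]
Integration gives $r_\infty(t)=\int_t^\infty e^{-\lambda(s-t)}a(s)\,ds$. Hence $\Reg_\infty\le\lambda^{-1}\int_0^\infty a$.

The length $T_{k+1}-T_k$ is exponential and independent of $f$, of $g_k$ and of the past. Therefore
\[
\E\int_{T_k}^{T_{k+1}}a=\E\big[\cE^f(x(T_k),\nu_k)-W^f(x(T_k))\big].
\]
Given the information at $T_k$, the variables $f$ and $g_k$ have the same law. So we may replace $W^f(x(T_k))$ by $W^{g_k}(x(T_k))=\cE^{g_k}(x(T_k),\nu_k)$. Let $y_k$ be the true trajectory of $(x(T_k),\nu_k)$, and let $\tau_k(r)=\inf\{s:\dist(y_k(s),\Gamma(T_k))>r\}$. By \eqref{eq:G1} and \eqref{eq:sensor},
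\begin{align*}
\E\int_{T_k}^{T_{k+1}}a
&\le2L\Lambda\,\E\int_0^\infty e^{-\lambda s}\big(\dist(y_k(s),\Gamma(T_k))-\e\big)^+ds\\
&\le\frac{2L\Lambda}\lambda\int_\e^\infty\E e^{-\lambda\tau_k(r)}\,dr .
\end{align*}
Now $\E e^{-\lambda\tau_k(r)}$ is the probability that the agent gets farther than $r$ from $\Gamma(T_k)$ before $T_{k+1}$. As in Proposition \ref{prop:pack}, this happens for at most $(4R/r)^n$ indices $k$. Summing over $k$ and integrating in $r$ completes the proof.
\end{proof}

Thus, when $\lambda>L$, the minimax expected regret has order $\e^{1-n}$ both locally and globally. Exploration enlarges the class of competitors, but it does not improve the order.

\section{Pontryagin's principle without a sensor}

We finally turn to necessary conditions along the trajectory that the agent actually follows. We use two further hypotheses, with a fixed constant $C'$.
\begin{itemize}
\item[(H4)] There is $\beta\in(1,2]$ with $\beta L<\lambda$. The derivatives $\nabla_xJ$ and, for $\pi$-a.e.\ $f$, $D_xf$ exist and are $C'$-Lipschitz in $x$.
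\item[(H5)] For $\pi$-a.e.\ $f$, the vector fields $f(\cdot,u)$, $u\in U$, are $C^\infty$, with derivatives of order $n+1$ bounded by $C'$. Together with their iterated Lie brackets they span $\R^n$ at every point of $B(0,R)$.
\end{itemize}

Let $H(x,p,u)=J(x,u)+p\cdot f(x,u)$ be the Hamiltonian of the true system. Since $\lambda>L$, the adjoint equation
\[
\dot p=\lambda p-\nabla_xH(x(t),p,\sigma(t))
\]
has a unique bounded solution, and $|p|\le\Lambda$ by variation of constants. Define the \emph{defect}
\[
\Delta(t)=H(x(t),p(t),\sigma(t))-\min_{u\in U}H(x(t),p(t),u)\in[0,1+2C\Lambda].
\]
Pontryagin's principle for the true problem is the statement that $\Delta=0$ almost everywhere.

A greedy agent that observes only its own state can violate this principle forever. For example, let $\dot x=-ax+u$ with $u\in[-1,1]^n$ and $x_0=0$, where $a$ is uniform on $[1,2]$ and $\lambda$ is large. Let $J=x_1+\frac12|u-\bar p\,e_1|^2$ with $\bar p=\E(\lambda+a)^{-1}$. After smooth truncation and a normalization of $J$, (H1)--(H5) hold. The unique optimal plan is $u\equiv0$, so the agent learns nothing. The true costate is proportional to $(\lambda+a)^{-1}e_1$, and $\Delta$ is almost surely a positive constant.

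An arbitrarily small amount of probing removes this obstruction. Let $(u_i)$ be a dense sequence in $U$. Choose disjoint Borel sets $P_i\subset[0,\infty)$, each of which meets every interval in positive measure. Their union $P$ can be given any small measure $|P|$, and we take $|P|\le1$. To construct them, list the pairs consisting of an index $i$ and a rational interval. In each interval in turn, add to $P_i$ a small Cantor set of positive measure that avoids the earlier ones.

The \emph{probing agent} observes only its own state and control. At time $t_k$ it minimizes the averaged cost in \eqref{eq:V} over the compact set $\cR_k$ of plans that equal $u_i$ at almost every $s$ with $t_k+s\in P_i$, for all $i$. It follows this plan until $t_{k+1}$.

The next proposition is in the spirit of Sussmann's universal inputs for analytic systems \cite{Sussmann}. Without analyticity the input cannot identify $f$, but it determines all derivatives of $f$ along the path.

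\begin{proposition}\label{prop:probe}
Assume (H1)--(H3), (H5) and $\lambda>L$. The probing agent is sound with slack $2(1+2C\Lambda)|P|/\lambda$. Almost surely, for every $k\ge1$ and $\pi_k$-a.e.\ $g$,
\begin{equation}\label{eq:flat}
|g-f|(y,u)\le K\dist(y,\Gamma(t_k))^{n+1}\qquad\text{for all }y,u,
\end{equation}
where $K=K(n,C')$.
\end{proposition}

\begin{proof}
The shift by $h$ maps $\cR_k$ into $\cR_{k+1}$. The proof of Proposition \ref{prop:sound} therefore bounds $\E[Q_k|\cF_k]$ by the minimal averaged cost over $\cR_k$. Any plan can be moved into $\cR_k$ by changing it at the probing times. By Gr\"onwall's lemma, as in \eqref{eq:G1}, this changes its cost for every $g$ by at most
\[
\eta_k=(1+2C\Lambda)\int_0^\infty e^{-\lambda s}\mathbf 1_P(t_k+s)\,ds .
\]
The bound on the slack follows from $h\sum_{t_k\le t}e^{-\lambda(t-t_k)}\le h/(1-e^{-\lambda h})\le2/\lambda$.

Fix $k\ge1$ and write $\Gamma=\Gamma(t_k)$. The path and the control on $[0,t_k]$ are $\cF_k$-measurable. Hence $\pi_k$-a.e.\ $g$ satisfies (H5) and $\dot x=g(x,\sigma)$ on this interval. Then $(g-f)(x(t),u_i)=0$ for a.e.\ $t\in P_i\cap[0,t_k]$, and these times are dense in $[0,t_k]$. By continuity, $g-f=0$ on $\Gamma\times U$.

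Let $I$ be the space of smooth functions on $\R^n$ that vanish on $\Gamma$. If $\varphi\in I$, then
\[
0=\frac d{dt}\varphi(x(t))=\nabla\varphi(x(t))\cdot f(x(t),u_i)\qquad\text{for a.e. }t\in P_i\cap[0,t_k].
\]
By density again, $\nabla\varphi\cdot f(\cdot,u)\in I$ for every $u\in U$. So $I$ is invariant under the vector fields $f(\cdot,u)$, viewed as derivations, and hence under their iterated brackets. These span $\R^n$ at every point of $\Gamma$, so $\nabla\varphi=0$ on $\Gamma$. Thus $I$ is closed under partial differentiation, and all derivatives of its elements vanish on $\Gamma$. The components of $(g-f)(\cdot,u)$ belong to $I$. Taylor's formula at a nearest point of $\Gamma$ gives \eqref{eq:flat}.
\end{proof}

\begin{theorem}\label{thm:PMP}
Assume (H1)--(H4) and put $q=\beta/(\beta-1)$. Consider either
\begin{itemize}
\item[a)] the greedy agent with a sensor of radius $\e$, or
\item[b)] under (H5), the probing agent, which has no sensor.
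\end{itemize}
Then, almost surely,
\[
\int_0^\infty\Delta(t)^q\,dt\le K(1+Y),\qquad\text{where }\ \E e^Y\le2 .
\]
The constant $K$ depends on the constants in the hypotheses, and on $\e$ in case a). It does not depend on the prior, on $h$ or on $P$. If $\lambda>2L$, one can take $q=2$.
\end{theorem}

\begin{proof}
In both cases the agent is sound with slack at most $K$, and \eqref{eq:flat} holds. In case a) the latter follows from \eqref{eq:sensor}, since $(r-\e)^+\le\e^{-n}r^{n+1}$.

Fix an outcome and $k\ge1$, and measure time from $t_k$. Let $u^*(s)$ be a measurable minimizer of $H(x(s),p(s),\cdot)$. For a measurable function $\theta$ with values in $[0,1]$, put $\nu=(1-\theta)\sigma+\theta\delta_{u^*}$. Let $y$ be the true trajectory of $(x_k,\nu)$, and let $\xi=y-x$. By (H3) and Gr\"onwall's lemma,
\[
|\xi(s)|\le2R,\qquad|\xi(s)|\le2C\int_0^se^{L(s-\tau)}\theta(\tau)\,d\tau .
\]
Multiply the second bound by $e^{-\lambda s/\beta}$. Since $\lambda/\beta>L$, Young's convolution inequality gives
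\begin{equation}\label{eq:young}
\int_0^\infty e^{-\lambda s}|\xi|^\beta ds\le K\int_0^\infty e^{-\lambda s}\theta^\beta ds .
\end{equation}

The function $e^{-\lambda s}p\cdot\xi$ vanishes at $0$ and at infinity. Adding the integral of its derivative to the cost difference, we obtain
\[
\cE^f(x_k,\nu)-Q_k=\int_0^\infty e^{-\lambda s}\big(H(y,p,\nu)-H(x,p,\sigma)-\nabla_xH(x,p,\sigma)\cdot\xi\big)ds .
\]
We have $H(x,p,\nu)-H(x,p,\sigma)=-\theta\Delta$ and $|\nabla_xH(x,p,\nu)-\nabla_xH(x,p,\sigma)|\le K\theta$. By (H4), the bracket is at most
\[
-\theta\Delta+K|\xi|^2+K\theta|\xi|\le-\theta\Delta+K(\theta^\beta+|\xi|^\beta).
\]

Next, $\dist(y(s),\Gamma(t_k))\le|\xi(s)|+d_k(s)$, and $|\xi|^{n+1}\le K|\xi|^\beta$. By \eqref{eq:flat} and \eqref{eq:G1}, arguing as in \eqref{eq:hind},
\[
V_k\le\cE^f(x_k,\nu)+K\int_0^\infty e^{-\lambda s}|\xi|^\beta ds+Ke_k',\qquad
e_k':=\int_0^\infty e^{-\lambda s}d_k(s)^{n+1}ds .
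\]
Together with \eqref{eq:young}, these estimates give
\begin{equation}\label{eq:needle}
\int_0^\infty e^{-\lambda s}\big(\theta\Delta-K\theta^\beta\big)ds\le Q_k-V_k+Ke_k' .
\end{equation}

Proposition \ref{prop:pack} with $\varphi(r)=r^{n+1}$ shows that $h\sum_ke_k'\le K$. Taking $\theta=0$ in \eqref{eq:needle} gives $(Q_k-V_k)^-\le Ke_k'$ for $k\ge1$, while $h|Q_0-V_0|\le\lambda^{-2}$. By Proposition \ref{prop:cal}, $h\sum_k(Q_k-V_k)^+\le K(1+Y)$.

Now take $\theta=c\Delta^{q-1}$, with $c$ so small that $\theta\le1$ and $Kc^\beta\le c/2$. Since $(q-1)\beta=q$, the left side of \eqref{eq:needle} is at least $\frac c2\int_0^\infty e^{-\lambda s}\Delta^q\,ds$. Return to the original time variable and sum over $k$, noting that the term $k=0$ is bounded. We obtain
\[
\int_0^\infty\Delta(t)^q\;h\sum_{t_k\le t}e^{-\lambda(t-t_k)}\,dt\le K(1+Y).
\]
The weight is at least $e^{-1}(1-e^{-\lambda t})/\lambda$, so it is bounded below for $t\ge1/\lambda$. Since $\Delta$ is bounded on $[0,1/\lambda]$, the theorem follows.
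\end{proof}

\textbf{Remarks:}
\begin{itemize}
\item[1)] For every $\delta>0$, the set of times at which the agent misses the true minimum condition by more than $\delta$ has measure at most $K(1+Y)\delta^{-q}$. This holds although the beliefs need not converge to the truth.
\item[2)] Case b) relies on exact observation of the state and on arbitrarily fast switching. It shows that local learning of all orders is available within the noiseless model. It is not meant as a practical estimation method.
\end{itemize}

\section*{Conclusion}

In the Bayesian version of the Murray--Palladino model, passive local learning is enough for local optimality, and the total price is finite for every prior. When $\lambda>L$, that price has the optimal worst-case order $\e^{1-n}$, and exploration extends the same order to global optimality. For smooth bracket generating systems, again with $\lambda>L$, the first order part of the conclusion survives when the sensor is replaced by arbitrarily brief probing.

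Some questions remain. For $\lambda\le L$ our bounds leave a gap, between $\e^{1-n}$ and $\e^{\alpha-n}$ with $\alpha<\lambda/L$. We have not decided whether the total regret is finite at the endpoint $\rho=\e$. We have not treated the non-Bayesian updating rules of \cite{MP}, or observations with unbounded noise. Proposition \ref{prop:cal} holds for any filtration, so it may be useful for the last problem.

\end{document}
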